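\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\Lin}{\mathbf{L}}

\begin{document}

\title{A Tensorizing Quantum Data Processing Inequality\\ for One-Way Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximal correlation limits the states that two parties can generate locally from arbitrarily many copies of a resource state, but this limit is lost as soon as one bit is sent. We introduce a measure of entanglement that vanishes exactly on separable states and does not increase under local operations with unlimited one-way classical communication. It takes the same value on any number of copies of a state provided that this value is at most $1$, as it is whenever the state has a symmetric extension on the receiver's side. Consequently, if adding white noise to an entangled state produces such a state, then no one-way protocol removes the noise, however many copies it uses. A second measure, given by a semidefinite program, shows that no code of any length improves the entanglement fidelity of a depolarizing channel that is antidegradable but not entanglement breaking. For isotropic states the range of these results is sharp in the following sense: those without a symmetric extension become one-way distillable when combined with half-erased maximally entangled states.
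\end{abstract}

\section{Introduction}

Suppose that Alice and Bob hold as many copies as they like of a state $\rho_{AB}$ and want a single copy of another state $\sigma_{EF}$. If they may only act locally, there is a necessary condition that does not depend on the number of copies. Extending the classical work of Witsenhausen~\cite{Witsenhausen}, Beigi~\cite{Beigi} defined the maximal correlation $\mu$ of a quantum state. He proved that it does not increase under local channels, and that its value on a tensor product is the maximum of its values on the factors. Hence $\mu(\sigma)\leq\mu(\rho)$ is necessary. For example, let $\psi$ be the projection on $\ket\psi=d^{-1/2}\sum_i\ket{ii}$, where $d\geq2$, and consider the isotropic states
\begin{equation}\label{eq:iso}
\rho^{(p)}=p\,\psi+(1-p)\frac{I}{d^2},\qquad 0\leq p\leq1.
\end{equation}
For two qubits $\mu(\rho^{(p)})=p$, so local operations never increase $p$.

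This argument does not survive communication, since one bit from Alice creates a state with $\mu=1$. The paper~\cite{Beigi} ends by asking for a measure with the same two properties that vanishes on classically correlated states and could be used when communication is allowed. Maximal entanglement~\cite{BeigiEnt} has both properties and vanishes exactly on separable states, but it is not monotone under classical communication. The hypercontractivity ribbon~\cite{DelgoshaBeigi} and the later families of quantum maximal correlations~\cite{CaoLu,GeorgeTomamichel} also concern local operations only.

Some restriction on the resource is unavoidable, because every target can be prepared once ebits can be distilled. For communication from Alice to Bob, the closest earlier tool that we know is extendibility. The $k$-extendible states are closed under tensor products and one-way protocols; see~\cite{NowakowskiHorodecki,Kaur}. But $k$ is an integer, and nothing is excluded between two consecutive levels. For two qubits $\rho^{(p)}$ is $k$-extendible if and only if $p\leq(k+2)/(3k)$~\cite{JohnsonViola}. So this test does not forbid raising $p$ from $0.56$ to $0.66$.

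The main contribution of this paper is a version of Beigi's inequality that allows unlimited one-way communication. It applies to every $2$-extendible resource state, and on entangled states of this kind it detects any amount of added white noise.

\section{A new measure of entanglement}\label{sec:new}

All registers are finite dimensional, and $\Lin(A)$ is the space of operators on register $A$. Tensor factors equal to the identity are often omitted. We say that $\sigma_{EF}$ is obtained from $\rho_{AB}$ by a \emph{one-way operation} if it is a positive multiple of a finite sum
\begin{equation}\label{eq:oneway}
\sum_m\Psi_m\otimes\Phi_m(\rho_{AB}),
\end{equation}
where the $\Psi_m$ are completely positive and the $\Phi_m$ are channels, i.e., completely positive and trace-preserving. Here $m$ is Alice's message, and she may even postselect on it. We write $\rho\Rightarrow\sigma$ if $\sigma$ is a limit of states obtained from tensor powers of $\rho$ by one-way operations. A state $\rho_{AB}$ is \emph{$k$-extendible} if it is the marginal of a state on $AB_1\dots B_k$ that is invariant under permutations of the $B_i$.

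We start with a conditional form of maximal correlation. Let $\rho_{RB}$ be a state and $B'$ a copy of $B$. A \emph{signed extension} of $\rho_{RB}$ is a hermitian operator $\omega_{RBB'}$ that is invariant under swapping $B$ and $B'$ and satisfies $\tr_{B'}\omega=\rho$. If $\omega\geq0$ we call it a \emph{symmetric extension}. For $Z\in\Lin(RB)$ let $Z'$ be the same operator acting on $RB'$, and define
$$\langle Z,W\rangle=\tr(\rho Z^\dagger W),\qquad \|Z\|_\rho^2=\langle Z,Z\rangle,\qquad c(Z,W)=\tr(\omega Z^\dagger W').$$
The form $c$ is hermitian because $\omega$ is hermitian and swap invariant. Call $Z$ \emph{centered} if $\langle X,Z\rangle=0$ for all $X\in\Lin(R)$. Let $\mu(\omega)$ be the least $\lambda\geq0$ such that
\begin{equation}\label{eq:mu}
|c(Z,Z)|\leq\lambda\|Z\|_\rho^2\quad\text{for all centered }Z,
\end{equation}
and let $\mu(\omega)=\infty$ if there is no such $\lambda$. Condition~\eqref{eq:mu} is unchanged when $\rho$ and $\omega$ are rescaled together, so we also use it for unnormalized operators.

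When $R$ is trivial and $\omega\geq0$, part (a) of the next theorem shows that $\mu(\omega)$ is the maximal correlation of $\omega_{BB'}$ as defined in~\cite{Beigi}. Conditioning maximal correlation on a classical register is standard; see e.g.~\cite{BeigiGohari}. A non-positive substitute for the second copy of $B$ was used by Zhu and Wang~\cite{ZhuWang} to construct channels of zero capacity.

Let $\mathcal K$ be the Hilbert space obtained from $\Lin(RB)$ by factoring out the operators with $\|Z\|_\rho=0$, and let $\mathcal K_0$ be the image of $\Lin(R)$ in it. Norms of operators without a subscript are operator norms.

\begin{theorem}\label{thm:spectral}
Let $\omega$ and $\widetilde\omega$ be signed extensions of two states.
\begin{enumerate}
\item[\rm(a)] If $\mu(\omega)<\infty$, then $c(Z,W)=\langle Z,PW\rangle$ for a hermitian operator $P=I\oplus P_1$ on $\mathcal K_0\oplus\mathcal K_0^\perp$, and $\mu(\omega)=\|P_1\|$.
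\item[\rm(b)] If $\omega\geq0$, then $\mu(\omega)\leq1$.
\item[\rm(c)] If $\mu(\omega)$ and $\mu(\widetilde\omega)$ are finite, then $\mu(\omega\otimes\widetilde\omega)=\max\{\mu(\omega),\,\mu(\widetilde\omega),\,\mu(\omega)\mu(\widetilde\omega)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $X\in\Lin(R)$ the marginal condition gives $c(X,W)=\langle X,W\rangle$. Every operator on $RB$ is the sum of such an $X$ and a centered operator. On centered operators the two forms $\mu(\omega)\langle\cdot,\cdot\rangle\pm c$ are positive semidefinite. An operator with $\|Z\|_\rho=0$ is centered and lies in the kernel of both, so $c(Z,W)=0$ for all $W$. Thus $c$ defines a hermitian operator $P$ on $\mathcal K$. It is the identity on $\mathcal K_0$, and by~\eqref{eq:mu} its norm on $\mathcal K_0^\perp$ is $\mu(\omega)$.

(b) This is the Cauchy--Schwarz inequality for the state $\omega$.

(c) Both forms of $\omega\otimes\widetilde\omega$ are tensor products. So the objects in (a) are $\mathcal K\otimes\widetilde{\mathcal K}$, $\mathcal K_0\otimes\widetilde{\mathcal K}_0$ and $P\otimes\widetilde P$. On the orthogonal complement of $\mathcal K_0\otimes\widetilde{\mathcal K}_0$, the last one is the direct sum of $P_1\otimes I$, $I\otimes\widetilde P_1$ and $P_1\otimes\widetilde P_1$.
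\end{proof}

Since $Z$ acts on $R$ as well as on $B$, it can absorb whatever Alice does to $R$. The next lemma makes this precise, and it is the reason why her message does no harm.

\begin{lemma}\label{lem:transfer}
Let $\omega$ be a signed extension of $\rho_{RB}$. Let $L_m$ be operators from $R$ to $\widetilde R$, and let $\Phi_m$ be channels from $B$ to $F$. Then
$$\widetilde\omega=\sum_m\id\otimes\Phi_m\otimes\Phi_m(L_m\omega L_m^\dagger)\quad\text{is a signed extension of}\quad\widetilde\rho=\sum_m\id\otimes\Phi_m(L_m\rho L_m^\dagger).$$
\begin{enumerate}
\item[\rm(i)] If $\lambda\geq0$ and $c(Z,Z)\geq-\lambda\|Z\|_\rho^2$ for all $Z$, then the same holds for $\widetilde\omega$ and $\widetilde\rho$.
\item[\rm(ii)] If the $L_m$ are injective and have mutually orthogonal ranges, then $\mu(\widetilde\omega)\leq\mu(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because each $\Phi_m$ preserves the trace. Fix an orthonormal basis $\{\ket e\}$ of $\widetilde R$ and a unit vector $\ket0$ of $R$. For $Z\in\Lin(\widetilde RF)$ put
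$$Z_m=\id\otimes\Phi_m^*(Z),\qquad Z_{m,e}=\ket0\bra e\,Z_mL_m\in\Lin(RB).$$
Expanding $Z$ in product operators shows that $\id\otimes\Phi_m^*\otimes\Phi_m^*(Z^\dagger Z')=Z_m^\dagger Z_m'$. As in~\cite{Beigi}, the Schwarz inequality for unital completely positive maps gives $\id\otimes\Phi_m^*(Z^\dagger Z)\geq Z_m^\dagger Z_m$. Therefore the form $\widetilde c$ of $\widetilde\omega$ satisfies
\begin{equation}\label{eq:split}
\widetilde c(Z,Z)=\sum_{m,e}c(Z_{m,e},Z_{m,e}),\qquad \|Z\|_{\widetilde\rho}^2\geq\sum_{m,e}\|Z_{m,e}\|_\rho^2.
\end{equation}
This proves (i).

In (ii) there are operators $L_m^+$ with $L_m^+L_{m'}=\delta_{mm'}I$. Given $X\in\Lin(R)$, let $\widetilde X=\ket e\bra0XL_m^+$. Then $\tr(\widetilde\rho\widetilde X^\dagger Z)=\tr(\rho X^\dagger Z_{m,e})$. So if $Z$ is centered, every $Z_{m,e}$ is centered, and (ii) follows from~\eqref{eq:split}.
\end{proof}

We can now define our measure. For a state $\rho_{AB}$ let
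\begin{equation}\label{eq:kappa}
\kappa(\rho_{AB})=\lim_{\epsilon\downarrow0}\ \inf\big\{\mu(\omega):\ \|\widehat\rho_{AB}-\rho_{AB}\|_1<\epsilon\big\}.
\end{equation}
The infimum is over all registers $A'$, all states $\widehat\rho_{RB}$ with $R=AA'$, and all signed extensions $\omega$ of $\widehat\rho_{RB}$. Thus $\kappa$ measures how strongly Bob has to be correlated with a second Bob, given Alice. As in squashed entanglement~\cite{ChristandlWinter}, the extra register serves to remove classical correlation. The limit makes $\kappa$ lower semicontinuous. Moreover, there is always a sequence of admissible pairs $(\widehat\rho,\omega)$ along which $\widehat\rho_{AB}\to\rho_{AB}$ and $\mu(\omega)\to\kappa(\rho)$. We call it an \emph{optimal sequence}.

\begin{theorem}\label{thm:main}
The measure $\kappa$ has the following properties.
\begin{enumerate}
\item[\rm(a)] If $\kappa(\rho)\leq1$ or $\kappa(\sigma)\leq1$, then $\kappa(\rho\otimes\sigma)=\max\{\kappa(\rho),\kappa(\sigma)\}$.
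\item[\rm(b)] If $\sigma$ is obtained from $\rho$ by a one-way operation, then $\kappa(\sigma)\leq\kappa(\rho)$.
\item[\rm(c)] $\kappa\big(q\rho_{AB}+(1-q)\rho_A\otimes\beta_B\big)\leq q\,\kappa(\rho_{AB})$ for every state $\beta_B$ and $0<q\leq1$.
\item[\rm(d)] If $\rho$ is $k$-extendible with $k\geq2$, then $\kappa(\rho)\leq1/(k-1)$. If $\rho$ has full rank, then $\kappa(\rho)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(b) By refining the message we may assume that each $\Psi_m$ in~\eqref{eq:oneway} has a single Kraus operator $K_m$. Let $\{\ket a\}$ be an orthonormal basis of $A$, and let $G$ be a register with orthonormal basis $\{\ket{m,*},\ket{m,a}\}$. For $\delta>0$ define $L_m$ from $A$ to $EG$ by
$$L_m\ket a=K_m\ket a\otimes\ket{m,*}+\delta\,\ket0_E\otimes\ket{m,a}.$$
These operators are injective and have orthogonal ranges. Apply Lemma~\ref{lem:transfer}(ii) with $L_m\otimes I_{A'}$ to an optimal sequence for $\rho$, and let $\delta\to0$ along the sequence. The values of $\mu$ do not increase. After normalizing and tracing out $GA'$, the new states converge to $\sigma$. Hence $\kappa(\sigma)\leq\kappa(\rho)$.

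(a) Discarding a factor is a one-way operation, so the left side is at least the right side. For the converse we may assume that both values are finite. Take the tensor product of two optimal sequences. Theorem~\ref{thm:spectral}(c) gives $\kappa(\rho\otimes\sigma)\leq\max\{\kappa(\rho),\kappa(\sigma),\kappa(\rho)\kappa(\sigma)\}$, and by our assumption the third term can be dropped.

(c) Assume that $\kappa(\rho)<\infty$, and let $(\widehat\rho,\omega)$ be a term of an optimal sequence. Apply the channel $\Phi(Y)=qY+(1-q)\tr(Y)\beta$ to $B$ and $B'$, and call the result $(\widetilde\rho,\widetilde\omega)$. Let $Z$ be centered for $\widetilde\rho$. Then $W=\id\otimes\Phi^*(Z)$ is centered for $\widehat\rho$, and $\widetilde c(Z,Z)=c(W,W)$. Since $qZ-W\in\Lin(R)$ is orthogonal to $W$, and since $q\widehat\rho\leq\widetilde\rho$, we have
$$\|W\|_{\widehat\rho}^2\leq q^2\|Z\|_{\widehat\rho}^2\leq q\|Z\|_{\widetilde\rho}^2.$$
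So $\mu(\widetilde\omega)\leq q\mu(\omega)$, and the claim follows by passing to the limit.

(d) Let $\xi$ be a permutation invariant extension of $\rho$ to $AB_1\dots B_k$. Its canonical purification $(\xi^{1/2}\otimes I)\sum_i\ket{ii}$ lies in $R\otimes\mathcal S$. Here $R=AA'$, $\mathcal S$ is the symmetric subspace of $(B\bar B)^{\otimes k}$, and $A',\bar B$ are copies of $A,B$. Enlarge $A'$ and perturb this vector by an arbitrarily small amount, to get a unit vector $\ket\phi\in R\otimes\mathcal S$ of Schmidt rank $\dim\mathcal S$. Then every vector of $R\otimes\mathcal S$ has the form $X\ket\phi$ with $X\in\Lin(R)$.

Let $\omega$ be the marginal of $\ket\phi$ on $RB_1B_2$. Let $Z$ be centered, and write $Z^{(i)}$ for $Z$ acting on $RB_i$. The vector $\sum_iZ^{(i)}\ket\phi$ lies in $R\otimes\mathcal S$, so it is orthogonal to $Z^{(1)}\ket\phi$. That is,
$$\langle Z,Z\rangle+(k-1)\,c(Z,Z)=0,$$
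and $\mu(\omega)\leq1/(k-1)$.

Finally, if $\rho$ has full rank then $\|\cdot\|_\rho$ is a norm, so every signed extension of $\rho$ has finite $\mu$. One such extension is $\rho_{AB}\otimes\beta_{B'}+\rho_{AB'}\otimes\beta_B-\rho_A\otimes\beta_B\otimes\beta_{B'}$.
\end{proof}

Parts (a), (b) and (d), together with lower semicontinuity, give our main result.

\begin{corollary}\label{cor:main}
Suppose that $\kappa(\rho_{AB})\leq1$, which holds in particular if $\rho_{AB}$ is $2$-extendible. If $\rho_{AB}\Rightarrow\sigma_{EF}$, then
$$\kappa(\rho_{AB})\geq\kappa(\sigma_{EF}).$$
\end{corollary}

In Theorem~\ref{thm:zero} we show that $\kappa$ is positive on every entangled state. Because of this, the inequality can be used without computing $\kappa$.

\begin{corollary}\label{cor:noise}
Let $\sigma_{AB}$ be entangled, let $0<q<1$, and let $\rho$ be one of the states
$$q\sigma_{AB}+(1-q)\,\sigma_A\otimes\beta_B,\qquad q\sigma_{AB}+(1-q)\frac{I_{AB}}{d_Ad_B}.$$
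If $\kappa(\rho)\leq1$, and in particular if $\rho$ is $2$-extendible, then $\rho\not\Rightarrow\sigma$.
\end{corollary}

\begin{proof}
For the first state, $\kappa(\rho)\leq q\kappa(\sigma)$. For the second, write $I_A=\sigma_A+(I_A-\sigma_A)$. This exhibits $\rho$ as a mixture of a product state and a state of the first kind with parameter $q/(q+(1-q)/d_A)<1$. Mixing with a product state is a one-way operation. So in both cases $\kappa(\rho)\leq q'\kappa(\sigma)$ for some $q'<1$. If $\rho\Rightarrow\sigma$, then also $\kappa(\sigma)\leq\kappa(\rho)\leq1$. Hence $\kappa(\sigma)=0$, which contradicts Theorem~\ref{thm:zero}.
\end{proof}

If $\sigma$ itself is $2$-extendible, the corollary applies to every $q<1$. For the two-qubit states~\eqref{eq:iso} it gives
$$\rho^{(p)}\not\Rightarrow\rho^{(r)}\qquad\text{whenever }\tfrac13\leq p\leq\tfrac23\text{ and }r>p.$$
In this range, the conclusion drawn in~\cite{Beigi} for local operations remains true with unlimited one-way communication.

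These statements also apply to channels. A code for $n$ uses of a channel $\mathcal N$, with free forward classical communication, realizes a channel $\sum_m\Phi_m\circ\mathcal N^{\otimes n}\circ\mathcal E_m$ with completely positive $\mathcal E_m$. Transposing the Kraus operators of $\mathcal E_m$ moves them to the reference system. So the Choi state of the realized channel is obtained from $n$ Choi states of $\mathcal N$ by a one-way operation. Recall also that $\mathcal N$ is antidegradable exactly when its Choi state is $2$-extendible.

\section{The lowest eigenvalue}\label{sec:lowest}

The register $A'$ in~\eqref{eq:kappa} has unbounded dimension, and we do not know how to compute $\kappa$ in general. In this section we keep only the negative part of the spectrum of $P$, for which no such register is needed.

Take $R=A$. Let $\nu(\rho_{AB})$ be the least $\lambda\geq0$ for which some symmetric extension $\omega\geq0$ of $\rho$ satisfies
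\begin{equation}\label{eq:nu}
c(Z,Z)\geq-\lambda\|Z\|_\rho^2\quad\text{for all }Z\in\Lin(AB).
\end{equation}
Set $\nu(\rho)=\infty$ if $\rho$ is not $2$-extendible. Otherwise $\nu(\rho)\leq1$ by Theorem~\ref{thm:spectral}. Condition~\eqref{eq:nu} is a linear matrix inequality in $(\omega,\lambda)$, so $\nu$ is the value of a semidefinite program of size polynomial in the dimensions.

That a lowest eigenvalue is stable under tensor powers is familiar from spectral proofs of the Erd\H{o}s--Ko--Rado theorem~\cite{Friedgut}. For Gaussian states, extendibility was described by second moments in~\cite{Lami}.

\begin{theorem}\label{thm:nu}
The measure $\nu$ is lower semicontinuous, vanishes on separable states, does not increase under one-way operations, and satisfies $\nu(\rho\otimes\sigma)=\max\{\nu(\rho),\nu(\sigma)\}$. In particular $\rho\Rightarrow\sigma$ implies $\nu(\rho)\geq\nu(\sigma)$. If in addition $\nu(\rho)<\infty$ and $\sigma$ acts on $\mathbb C^d\otimes\mathbb C^d$, then
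\begin{equation}\label{eq:fidelity}
\tr(\sigma\psi)\leq\frac{\nu(\rho)+1/d}{\nu(\rho)+1}.
\end{equation}
\end{theorem}

\begin{proof}
States form a compact set and~\eqref{eq:nu} is a closed condition, which gives lower semicontinuity. Monotonicity is Lemma~\ref{lem:transfer}(i), with $L_m$ the Kraus operators of Alice; note that $\widetilde\omega\geq0$ if $\omega\geq0$. Every separable state is obtained by a one-way operation from the state on $\mathbb C\otimes\mathbb C$, for which $\nu=0$.

Suppose that $P$ and $\widetilde P$ have spectra in $[-\lambda,1]$ and $[-\widetilde\lambda,1]$, where $\lambda,\widetilde\lambda\geq0$. Then $P\otimes\widetilde P\geq-\max\{\lambda,\widetilde\lambda\}$. So $\nu(\rho\otimes\sigma)\leq\max\{\nu(\rho),\nu(\sigma)\}$, and the converse follows from monotonicity.

For~\eqref{eq:fidelity}, let $f=\tr(\sigma\psi)>0$. Let $\omega\geq0$ be an extension of $\sigma$ that satisfies~\eqref{eq:nu} with $\lambda=\nu(\rho)$. Since $\psi\psi'\psi=\psi/d^2$, we have $\|\psi\psi'\|=1/d$. Hence
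$$|\tr(\omega\psi\psi')|=\big|\tr\big(\omega^{1/2}\psi\,(\psi\psi')\,\psi'\omega^{1/2}\big)\big|\leq f/d.$$
Now $Z=\psi-fI$ gives $-\lambda f(1-f)\leq f/d-f^2$, which is~\eqref{eq:fidelity}.
\end{proof}

The state~\eqref{eq:iso} is the Choi state of the depolarizing channel $\mathcal D_p(X)=pX+(1-p)\tr(X)I/d$. It is entangled if and only if $p>1/(d+1)$, and it is $2$-extendible if and only if $p\leq p_d$~\cite{JohnsonViola}, where
$$p_d=\frac{d+2}{2d+2}.$$

\begin{theorem}\label{thm:iso}
Let $1/(d+1)\leq p\leq p_d$. Then
$$\nu(\rho^{(p)})=\frac{(d+1)p-1}{(d+1)(1-p)}.$$
Moreover, if $\sigma$ acts on $\mathbb C^d\otimes\mathbb C^d$ and $\rho^{(p)}\Rightarrow\sigma$, then $\tr(\sigma\psi)\leq\tr(\rho^{(p)}\psi)$.
\end{theorem}

\begin{proof}
Write $p=(1+dt)/(d+1)$ with $0\leq t\leq1/2$. The claimed value of $\nu$ is $t/(1-t)$, and $\tr(\rho^{(p)}\psi)=t+(1-t)/d$. This fidelity equals the right side of~\eqref{eq:fidelity} at $\nu=t/(1-t)$. So both claims follow from~\eqref{eq:fidelity} once we show that $\nu(\rho^{(p)})\leq t/(1-t)$.

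Let $\mathbb S$ be the swap operator on $BB'$, and define
$$\mathcal M(X)=(I+\mathbb S)\big(a(X\otimes I+I\otimes X)+b\,\tr(X)I\big),\qquad a=\frac p{d+2},\quad b=\frac{1-2t}{(d+1)(d+2)}.$$
For $t=1/k$ this is the two-output marginal of Werner's $1\to k$ cloner~\cite{Werner}. The operator $I+\mathbb S$ is twice a projection and commutes with the second factor, and $a,b\geq0$. So $\mathcal M$ is completely positive. Each of its marginals is $(d+2)aX+(a+(d+1)b)\tr(X)I=\mathcal D_p(X)$. Thus $\omega=\id\otimes\mathcal M(\psi)$ is a symmetric extension of $\rho^{(p)}$.

Choose a basis of $\Lin(B)$ consisting of $Y_0=I$ and traceless hermitian operators $Y_1,Y_2,\dots$. For $Z=\sum_jX_j\otimes Y_j$ and $\ket{v_j}=(X_j\otimes I)\ket\psi$ we have
$$t\|Z\|_{\rho}^2+(1-t)c(Z,Z)=\sum_{i,j}\bra{v_i}I\otimes G_{ij}\ket{v_j},\qquad G_{ij}=t\,\mathcal D_p^*(Y_iY_j)+(1-t)\mathcal M^*(Y_i\otimes Y_j).$$
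It therefore suffices to show that the block matrix $G$ is positive semidefinite. We have $G_{00}=I$, and for $i,j\geq1$,
$$G_{0j}=G_{j0}=pY_j,\qquad\mathcal M^*(Y_i\otimes Y_j)=a(Y_iY_j+Y_jY_i)+b\,\tr(Y_iY_j)I.$$
Note that $p-t=(1-p)/d=(1-t)/(d+1)$ and $b+t/(d+1)=a$. So the Schur complement of $G_{00}$ has blocks
\begin{equation}\label{eq:schur}
G_{ij}-p^2Y_iY_j=(1-t)\,a\Big(Y_jY_i+\tr(Y_iY_j)I-\frac{Y_iY_j}{d+1}\Big).
\end{equation}
These depend on $t$ only through a positive factor, so it is enough to treat $t=0$. In that case the third moment of a uniformly random unit vector $\ket\phi$ gives $\mathcal M(X)=d\int\bra\phi X\ket\phi\,\proj\phi^{\otimes2}\,\mathrm d\phi$. Hence
$$G_{ij}=d\int\bra\phi Y_i\ket\phi\bra\phi Y_j\ket\phi\,\proj\phi\,\mathrm d\phi,$$
and $G$ is positive semidefinite.
\end{proof}

In terms of channels, suppose that one $d$-level system is to be sent over $\mathcal D_p$ with $1/(d+1)\leq p\leq p_d$. Then no code of any length achieves a higher entanglement fidelity than a single unencoded use of the channel.

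For two other families, $\nu$ settles the transformation problem for all parameters. The Choi states of the erasure channel and of the amplitude damping channel with transmission $s\in[0,1]$ are
$$\eta_d^{(s)}=s\,\psi+(1-s)\frac Id\otimes\proj\bot,\qquad\gamma^{(s)}=\frac12\proj g+\frac{1-s}2\proj{10}.$$
Here $\ket\bot$ is orthogonal to $\mathbb C^d$, and $\ket g=\ket{00}+\sqrt s\,\ket{11}$. We use the hashing inequality~\cite{DevetakWinter}, which says that ebits can be distilled by one-way communication whenever the von Neumann entropies satisfy $H(B)>H(AB)$. By teleportation, such a state generates every state.

\begin{proposition}\label{prop:families}
Let $\rho_s$ denote either the family $\eta_d^{(s)}$ or the family $\gamma^{(s)}$. Then $\nu(\rho_s)=s/(1-s)$ for $s\leq1/2$. Moreover, $\rho_s\Rightarrow\rho_r$ if and only if $r\leq s$ or $s>1/2$.
\end{proposition}

\begin{proof}
For the upper bound on $\nu$, let $s\leq1/2$. For the erasure family take
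$$\omega=s\,\psi_{AB}\otimes\proj\bot_{B'}+s\,\psi_{AB'}\otimes\proj\bot_B+(1-2s)\frac Id\otimes\proj{\bot\bot}.$$
Let $\Pi=I-\proj\bot$ on $B$, and put $x=\Pi Z\ket\psi$ and $y=(\bra\bot Z\ket\bot\otimes I)\ket\psi$. Then $\|Z\|_\rho^2\geq s\|x\|^2+(1-s)\|y\|^2$ and $c(Z,Z)=2s\,\mathrm{Re}\langle x|y\rangle+(1-2s)\|y\|^2$. Hence
$$s\|Z\|_\rho^2+(1-s)c(Z,Z)\geq\|sx+(1-s)y\|^2\geq0.$$
For the damping family let $\omega$ be the marginal on $ABB'$ of the swap invariant vector
$$\frac1{\sqrt2}\Big(\ket g_{AB}\ket{00}_{B'C}+\ket{10}_{AB}\big(\sqrt s\,\ket{10}+\sqrt{1-2s}\,\ket{01}\big)_{B'C}\Big).$$
Write $Z\ket g/\sqrt2=x_0\otimes\ket0+x_1\otimes\ket1$ and $Z\ket{10}/\sqrt2=y_0\otimes\ket0+y_1\otimes\ket1$. Then
\begin{align*}
\|Z\|_\rho^2&=\|x_0\|^2+\|x_1\|^2+(1-s)\big(\|y_0\|^2+\|y_1\|^2\big),\\
c(Z,Z)&=\|x_0\|^2+2\sqrt s\,\mathrm{Re}\langle x_1|y_0\rangle+(1-2s)\|y_0\|^2+s\|y_1\|^2.
\end{align*}
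Hence
$$s\|Z\|_\rho^2+(1-s)c(Z,Z)=\|x_0\|^2+2s(1-s)\|y_1\|^2+\|\sqrt s\,x_1+(1-s)y_0\|^2\geq0.$$

For the lower bound, let $s>0$ and let $\omega\geq0$ be any symmetric extension. In the erasure case $\Pi\Pi'\omega\Pi\Pi'$ is supported in the ranges of both $\psi$ and $\psi'$. It vanishes because $\|\psi\psi'\|<1$. So $Z=\Pi-sI$ has $\|Z\|_\rho^2=s(1-s)$ and $c(Z,Z)=-s^2$. In the damping case $\ket{01}$ and $\sqrt s\,\ket{00}-\ket{11}$ lie in the kernel of $\gamma^{(s)}$. So every vector $v$ in the support of $\omega$ has $v_{111}=\sqrt s\,v_{001}=0$. Then $Z=\proj1\otimes(\proj1-sI)$ has $\|Z\|_\rho^2=s(1-s)/2$ and $c(Z,Z)=-s^2/2$. In both cases $\nu(\rho_s)\geq s/(1-s)$, and $\nu(\rho_s)=\infty$ for $s>1/2$.

Theorem~\ref{thm:nu} now excludes $\rho_s\Rightarrow\rho_r$ when $s\leq1/2$ and $r>s$. If $r\leq s$, Bob can produce $\rho_r$ by adding noise. If $s>1/2$, the hashing inequality applies. Indeed, $H(B)-H(AB)$ equals $(2s-1)\log d$ for the first family and $h(s/2)-h((1-s)/2)$ for the second, where $h$ is the binary entropy.
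\end{proof}

\section{Extreme values}\label{sec:extreme}

Corollary~\ref{cor:main} concerns the range $0\leq\kappa\leq1$. In this section we examine both ends of this range.

\begin{theorem}\label{thm:zero}
$\kappa(\rho_{AB})=0$ if and only if $\rho_{AB}$ is separable.
\end{theorem}

\begin{proof}
The state on $\mathbb C\otimes\mathbb C$ has $\kappa=0$, so by Theorem~\ref{thm:main}(b) every separable state does. Conversely, suppose that $\kappa(\rho)=0$. A state that is $k$-extendible for all $k$ is separable~\cite{DPS}, so we fix $k$ and construct a $k$-extension. Take an optimal sequence $(\widehat\rho,\omega)$. All limits below are along this sequence, and the dimension of $R$ may grow.

Let $\Pi$ be the projection on the support of $\widehat\rho_R$, and let $L=\widehat\rho_R^{\,-1/2}+I-\Pi$, with the inverse taken on the support. Put $J=L\widehat\rho L$, so that $\tr_BJ=\Pi$. Since $L$ is invertible, Lemma~\ref{lem:transfer}(ii) gives $\mu(L\omega L)\leq\mu(\omega)$. For hermitian $Y_1,Y_2\in\Lin(B)$ of norm at most $1$, define
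$$T_i=\tr_B(JY_i),\qquad S=\tr_{BB'}\big(L\omega L\,(Y_1\otimes Y_2)\big).$$
For unit vectors $\ket u,\ket v$ of $R$, the operators $Z=\ket u\bra u(Y_1-T_1)$ and $W=\ket u\bra v(Y_2-T_2)$ are centered for $J$. Also $\|Z\|_J^2=\bra u\tr_B(JY_1^2)-T_1^2\ket u\leq1$, and likewise $\|W\|_J\leq1$. Expanding the product gives
$$\tr(L\omega L\,Z^\dagger W')=\bra v\,S-T_2T_1\ket u.$$
By Theorem~\ref{thm:spectral}(a) we get $\|S-T_2T_1\|\leq\mu(\omega)$. Swap invariance shows that $S$ is unchanged when $Y_1$ and $Y_2$ are exchanged. Therefore
\begin{equation}\label{eq:commute}
\|T_1T_2-T_2T_1\|\leq2\mu(\omega)\to0.
\end{equation}

Let $J_i$ be $J$ acting on $RB_i$. We have $J=\sum_Y\tr_B(JY)\otimes Y$, where $Y$ runs over a fixed hermitian basis of $\Lin(B)$ that is orthonormal for the Hilbert--Schmidt inner product. So $\|J\|\leq d_B^2$, and~\eqref{eq:commute} gives $\|[J_i,J_j]\|\to0$. Approximating the square root uniformly by polynomials on $[0,d_B^2]$, we find that $\|[J_i^{1/2},J_j^{1/2}]\|\to0$ as well. Now define
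$$K=J_1^{1/2}J_2^{1/2}\cdots J_k^{1/2},\qquad\xi=\widehat\rho_R^{\,1/2}KK^\dagger\,\widehat\rho_R^{\,1/2}\geq0.$$
Tracing out $B_k,\dots,B_2$ in this order shows that $\xi$ is a state with marginal $\widehat\rho$ on $RB_1$. A permutation of the $B_i$ reorders the factors of $K$, which changes $KK^\dagger$ by $o(1)$ in operator norm. Since $\|\widehat\rho_R^{\,1/2}M\widehat\rho_R^{\,1/2}\|_1\leq d_B^k\|M\|$ for every $M$, it changes $\xi$ by $o(1)$ in trace norm. Finally, trace out $A'$ and pass to a convergent subsequence on the fixed space $AB_1\dots B_k$. The limit is a permutation invariant extension of $\rho$.
\end{proof}

At the other end, a state with $\kappa\leq1$ is not one-way distillable. Otherwise Corollary~\ref{cor:main} would give $\kappa\leq1$ for every state, and then Corollary~\ref{cor:noise} would forbid distilling a slightly noisy ebit.

One may ask whether a better measure would carry our results for isotropic states beyond $p_d$. The next theorem shows what stands in the way. The half-erased states $\eta_D^{(1/2)}$ that appear in it are $2$-extendible, so no ebits can be distilled from them alone by one-way communication.

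\begin{theorem}\label{thm:sharp}
For every $d\geq2$ and $p>p_d$ there is a $D$ such that ebits can be distilled from $\rho^{(p)}\otimes\eta_D^{(1/2)}\otimes\eta_D^{(1/2)}$ by one-way communication. Consequently, $\kappa(\rho^{(p)})\leq1$ if and only if $p\leq p_d$.
\end{theorem}

To prove this we compare Bob with the environment of the optimal cloner. Let $\ket\Omega=\sum_{i=0}^{d-1}\ket{ii}$, and write $\Omega=\proj\Omega_{B'C}$. The isometry
$$\ket x\mapsto\frac{\ket x_B\ket\Omega_{B'C}+\ket x_{B'}\ket\Omega_{BC}}{\sqrt{2d+2}}$$
dilates $\mathcal D_{p_d}$. The complementary channel, with output $B'C$, is
$$\mathcal C(M)=\frac{M+M\Omega+\Omega M+\tr(M)\Omega}{2d+2},$$
where $M$ acts on $B'$ on the right side. Below, channels act on the factor $\mathbb C^d$ and leave all other factors alone, also when they are applied to rectangular operators.

\begin{lemma}\label{lem:holevo}
Let $p>p_d$. There are a register $V$ and two states $\sigma_\pm$ on $V\otimes\mathbb C^d$, with equal marginals on $\mathbb C^d$, such that $\chi(\mathcal D_p)>\chi(\mathcal C)$. Here
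$$\chi(\Lambda)=H\Big(\frac{\Lambda(\sigma_+)+\Lambda(\sigma_-)}2\Big)-\frac{H(\Lambda(\sigma_+))+H(\Lambda(\sigma_-))}2.$$
\end{lemma}

\begin{proof}
We first find a quadratic quantity for which $\mathcal D_p$ beats $\mathcal C$, and then transfer this advantage to the entropy. Let $V_0$ have orthonormal basis $\ket1,\dots,\ket{d-1}$, and let $\ket\theta=\sum_{l\geq1}\ket l\ket l\in V_0\otimes\mathbb C^d$. Put
$$X=\ket\theta\bra0,\qquad\sigma_1=dI+(d+2)\proj0,\qquad\sigma_2=2I+(d+2)\proj\theta.$$
Thus $\sigma_1$ acts on $\mathbb C^d$, $\sigma_2$ acts on $V_0\otimes\mathbb C^d$, and $X$ maps the first space to the second. Let $\Lambda$ be $\mathcal D_p$ or $\mathcal C$. Both map positive definite operators to positive definite ones. For $t\geq0$ define $q_\Lambda(t)=\tr(\Lambda(X)^\dagger Y)$, where $Y$ is the unique solution of
\begin{equation}\label{eq:sylvester}
Y\Lambda(\sigma_1)+t\,\Lambda(\sigma_2)Y=\Lambda(X).
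\end{equation}
The function $q_\Lambda$ is real, bounded and continuous.

We claim that $q_{\mathcal D_p}(1)>q_{\mathcal C}(1)$. We have $X\sigma_1=(2d+2)X$ and $\sigma_2X=(d^2+d)X$. The traces of $\sigma_1$, $\sigma_2$ and $X$ over $\mathbb C^d$ are $d^2+d+2$, $(3d+2)I$ and $0$. Therefore, with $X$, $\proj0$ and $\proj\theta$ acting trivially on $C$,
\begin{align*}
(2d+2)\,X\mathcal C(\sigma_1)&=(2d+2)X+(d+2)^2X\Omega+(d+2)X\Omega\proj0,\\
(2d+2)\,\mathcal C(\sigma_2)X&=(d^2+d)X+(d+2)^2\Omega X+(d+2)\proj\theta\Omega X.
\end{align*}
Moreover $X\Omega\proj0=X\otimes\proj0_C$ and $\proj\theta\Omega X=X\otimes(I-\proj0)_C$. Adding the two lines gives $X\mathcal C(\sigma_1)+\mathcal C(\sigma_2)X=(d+2)^2\mathcal C(X)$. Since $\tr_C\,\mathcal C(X)=p_dX$ and $\tr(X^\dagger X)=d-1$, we obtain
$$q_{\mathcal C}(1)=\frac{p_d\,(d-1)}{(d+2)^2}.$$
For the depolarizing channel we have $\mathcal D_p(X)=pX$ and
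$$X\mathcal D_p(\sigma_1)+\mathcal D_p(\sigma_2)X=\big(p(d+1)(d+2)+(1-p)(d+2)^2/d\big)X.$$
Hence
$$q_{\mathcal D_p}(1)=\frac{p\,(d-1)}{(d+1)(d+2)+(1/p-1)(d+2)^2/d}.$$
This is strictly increasing in $p$ and equals $q_{\mathcal C}(1)$ at $p=p_d$, which proves the claim.

The entropy involves an average over all $t$, so we next construct a weight that singles out $t=1$. The function $t/(1+t)^2$ has its unique maximum at $t=1$. So for large $n$, the function $f(t)=t^n/(1+t)^{2n}$ satisfies
\begin{equation}\label{eq:weight}
\int_0^\infty f(t)^2\big(q_{\mathcal D_p}(t)-q_{\mathcal C}(t)\big)\frac{\mathrm dt}{1+t}>0.
\end{equation}
By dominated convergence, \eqref{eq:weight} remains true when $(1+t)^{2n}$ is replaced by $\prod_{j=1}^{2n}(\lambda_j+t)$, with distinct positive $\lambda_j$ close to $1$. By partial fractions we may thus assume that $f(t)=\sum_jb_j/(\lambda_j+t)$ with real $b_j$.

On the direct sum of $\mathbb C^d$ and $2n$ copies of $V_0\otimes\mathbb C^d$, define
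$$\widehat\sigma_1=\begin{pmatrix}\sigma_1&\epsilon b_1X^\dagger&\cdots&\epsilon b_{2n}X^\dagger\\ \epsilon b_1X&\lambda_1\sigma_2&&0\\ \vdots&&\ddots&\\ \epsilon b_{2n}X&0&&\lambda_{2n}\sigma_2\end{pmatrix},\qquad\widehat X=\begin{pmatrix}0&\sigma_2&\cdots&\sigma_2\end{pmatrix}.$$
For small $\epsilon$ the operator $\widehat\sigma_1$ is positive definite. Define $\widehat q_\Lambda(t)$ as in~\eqref{eq:sylvester}, with $\widehat\sigma_1,\widehat X$ in place of $\sigma_1,X$. Write the map $Y\mapsto Y\Lambda(\widehat\sigma_1)+t\Lambda(\sigma_2)Y$ as $\mathcal A_\epsilon=\mathcal A_0+\epsilon\mathcal B$. These maps are self-adjoint for the Hilbert--Schmidt inner product $\langle\cdot,\cdot\rangle_2$. Direct substitution gives
$$Y_0:=\mathcal A_0^{-1}\Lambda(\widehat X)=\Big(0,\frac I{\lambda_1+t},\dots,\frac I{\lambda_{2n}+t}\Big),\qquad\mathcal BY_0=f(t)N,\quad N=(\Lambda(X),0,\dots,0).$$
In particular $\langle Y_0,\mathcal BY_0\rangle_2=0$. Now use the identity
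$$\mathcal A_\epsilon^{-1}=\mathcal A_0^{-1}-\epsilon\,\mathcal A_0^{-1}\mathcal B\mathcal A_0^{-1}+\epsilon^2\mathcal A_0^{-1}\mathcal B\mathcal A_\epsilon^{-1}\mathcal B\mathcal A_0^{-1}.$$
It yields
$$\widehat q_\Lambda(t)=\sum_j\frac{\tr\,\sigma_2}{\lambda_j+t}+\epsilon^2f(t)^2\,\langle N,\mathcal A_\epsilon^{-1}N\rangle_2.$$
The first term does not depend on $\Lambda$. The last inner product tends to $q_\Lambda(t)$ as $\epsilon\to0$. It is bounded uniformly in $t$ and in small $\epsilon$, because $\mathcal A_\epsilon$ is at least the smallest eigenvalue of $\Lambda(\widehat\sigma_1)$. So by~\eqref{eq:weight} we can fix $\epsilon>0$ with
\begin{equation}\label{eq:bkm}
\int_0^\infty\big(\widehat q_{\mathcal D_p}(t)-\widehat q_{\mathcal C}(t)\big)\frac{\mathrm dt}{1+t}>0.
\end{equation}

Finally, for small $\delta>0$ let
$$\sigma_\pm=\frac1z\begin{pmatrix}\widehat\sigma_1&\pm\delta\widehat X^\dagger\\ \pm\delta\widehat X&\sigma_2\end{pmatrix},\qquad z=\tr\,\widehat\sigma_1+\tr\,\sigma_2.$$
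These are states on $V\otimes\mathbb C^d$, where $V$ is the direct sum of $\mathbb C$ and $2n+1$ copies of $V_0$. Their marginals on $\mathbb C^d$ agree, because they differ only in off-diagonal blocks. Recall the Hessian of the entropy at a positive definite state with eigenvalues $x_i$: in a traceless hermitian direction $\Delta$ it equals $-\sum_{i,j}|\Delta_{ij}|^2\,\ell(x_i,x_j)$, where
$$\ell(x,y)=\frac{\ln x-\ln y}{x-y}=\int_0^\infty\frac{\mathrm dt}{(1+t)(x+ty)}.$$
Evaluating this in the eigenbases of $\Lambda(\widehat\sigma_1)$ and $\Lambda(\sigma_2)$ gives
$$\chi(\Lambda)=\frac{\delta^2}z\int_0^\infty\widehat q_\Lambda(t)\,\frac{\mathrm dt}{1+t}+o(\delta^2).$$
The lemma follows from~\eqref{eq:bkm}.
\end{proof}

The remaining step adapts the superactivation argument of Smith and Yard~\cite{SmithYard}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\mathcal D_p^c$ be a complementary channel of $\mathcal D_p$, with output $E$. Since $\mathcal D_{p_d}=\mathcal D_{p_d/p}\circ\mathcal D_p$, the channel $\mathcal D_p^c$ equals $\mathcal C$ followed by another channel. So the states of Lemma~\ref{lem:holevo} satisfy $\chi(\mathcal D_p^c)\leq\chi(\mathcal C)<\chi(\mathcal D_p)$.

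Purify $\sigma_\pm$ by vectors $\ket{\phi_\pm}$, using a register $W$ that also records the sign. Consider the vector $(\ket0_U\ket{\phi_+}+\ket1_U\ket{\phi_-})/\sqrt2$. Alice keeps $U$ and sends $\mathbb C^d$ through $\mathcal D_p$. She sends $V$ and $W$ through two independent erasure channels with transmission $1/2$ and dimension $D\geq\max\{\dim V,\dim W\}$. The resulting state can be obtained from the product of the three Choi states by a filter on Alice's side.

Each subset $Q$ of $\{V,W\}$ reaches Bob with probability $1/4$, and its complement then reaches the environment. So for this state, Bob's entropy minus the joint entropy of Alice and Bob is
$$\frac14\sum_{Q\subseteq\{V,W\}}\big(H(BQ)-H(EQ)\big).$$
Suppose that $W\in Q$. Then the sign is classical information in $Q$, and given the sign the state of $BEVW$ is pure. So the term with $Q=\{W\}$ is the average over the sign of $H(EV)-H(BV)$. Together with the term $Q=\{V\}$ it gives $\chi(\mathcal D_p)-\chi(\mathcal D_p^c)$. Similarly, the term with $Q=\{V,W\}$ is the average over the sign of $H(E)-H(B)$. It cancels the term $Q=\emptyset$, because $\sigma_\pm$ have the same marginal on $\mathbb C^d$. The total is positive. Alice can therefore apply her filter to each copy, announce where it succeeded, and use the hashing inequality on those copies.

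If $\kappa(\rho^{(p)})$ were at most $1$, Theorem~\ref{thm:main} would give $\kappa\leq1$ for this distillable product, which is impossible. For $p\leq p_d$ the state $\rho^{(p)}$ is $2$-extendible, so $\kappa(\rho^{(p)})\leq1$.
\end{proof}

To see the sense in which $p_d$ is sharp, consider any lower semicontinuous measure that is monotone under one-way operations and obeys the maximum rule on all tensor products. Suppose that it is smaller on every half-erased state than on an ebit. By Theorem~\ref{thm:sharp}, its value on $\rho^{(p)}$ is then at least its value on an ebit for every $p>p_d$. The proof also shows that the quantum capacity of $\mathcal D_p$ assisted by symmetric side channels, introduced in~\cite{SSW}, is positive for all $p>p_d$. It does not decide whether $\rho^{(p)}$ alone is one-way distillable for $p$ slightly above $p_d$.

\section{Concluding remarks}

We have answered the closing question of~\cite{Beigi} for one-way communication. The measure $\kappa$ vanishes exactly on separable states, is monotone under one-way operations, and tensorizes in the range $\kappa\leq1$. The measure $\nu$ is given by a semidefinite program, and it is informative exactly on $2$-extendible resources. We do not know whether the dimension of $A'$ in~\eqref{eq:kappa} can be bounded, or which states other than the $2$-extendible ones satisfy $\kappa\leq1$.

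Neither measure is monotone under two-way communication. Every entangled two-qubit state is distillable when Bob may reply~\cite{Horodecki}, so Corollary~\ref{cor:noise} and Theorem~\ref{thm:iso} fail in that setting.

\end{document}
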